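\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CE}{\mathrm{CE}_N}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Mreg}{\mathcal{M}_{\mathrm{reg}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\Large\textbf{Optimal Coverage Accuracy for General Estimating Equations\\ under Covariate Shift}}
\author{Claude}
\date{Autonomous unpublished manuscript}
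\maketitle

\begin{abstract}
Empirical likelihood regions for estimating equations classically have coverage error $O(N^{-1})$, or $O(N^{-2})$ after Bartlett correction. Under covariate shift, orthogonal moment functions restore Wilks' theorem. We determine how much of the higher-order accuracy can be restored, by any first-order efficient and possibly randomized confidence region. The dimensions are fixed, the estimating function is bounded, and the density ratio and the conditional moment are H\"older functions of $d$ covariates, with smoothness indices that sum to $s>d/2$. If the source covariate density is bounded away from zero and infinity, a uniform two-sided coverage error $O(e_N)$ is attainable exactly when $e_N/N^{1-2s/d}\to\infty$. Thus the order $N^{-1}$ is attainable if and only if $s>d$, and the Bartlett order if and only if $s>3d/2$. For arbitrary covariate distributions of intrinsic dimension $d_0<2s$, the optimal exponent is $\min(2s/d_0-1,1)$, so no amount of smoothness gives the Bartlett order. The exponents are halved for one-sided inference. The upper bounds allow over-identified and discontinuous estimating functions. The lower bounds are proved for estimating functions of the response alone, such as those of means and quantiles, when the constant defining the model is large enough. The optimal regions use the dual empirical likelihood at imaginary multipliers, and need no Edgeworth expansion or Cram\'er condition.
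\end{abstract}

\section{Introduction}

In transfer learning under covariate shift, a labelled sample from a source population $P$ is combined with an unlabelled sample from a target population $Q$. The two populations share the conditional law of the response $Y$ given the covariate $X$. \citet{YanChen} studied parameters defined by general estimating equations (GEE) $\E_Q\{g(X,Y,\theta_0)\}=0$ in this setting. Two nuisance functions arise, the covariate density ratio and the conditional mean of $g$. Their proposal applies empirical likelihood (EL) to a Neyman orthogonal moment function, so as to obtain an efficient estimator and a $\chi^2$ limit for the EL ratio.

A $\chi^2$ limit says that the coverage error tends to zero. The classical case for EL rests on more than this: with complete data the error is $O(N^{-1})$, and a Bartlett correction reduces it to $O(N^{-2})$. It is natural to ask whether this accuracy survives the transfer. An expansion for one statistic cannot settle the question, because a better nuisance estimator or another round of calibration might remove its leading term.

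We therefore ask for the smallest coverage error of \emph{any} efficient confidence region. The answer is governed by a bias that cannot be removed. Skewness, discreteness, studentization and the randomness of the fitted nuisance functions can all be corrected to every polynomial order at no first-order cost.

\subsection{Related works}

\paragraph*{Empirical likelihood}
Wilks' theorem for EL is due to \citet{Owen} and, for GEEs, to \citet{QinLawless}. Bartlett correctability was proved by \citet{DHR}, and by \citet{ChenCui06,ChenCui07} with finite-dimensional nuisance parameters and over-identification. For unknown nuisance functions, the results of \citet{Hjort}, \citet{WangChen}, \citet{Bravo} and \citet{YanChen} concern the limiting distribution of the EL ratio.

\paragraph*{Missing data and causal inference}
Covariate shift is a form of missingness at random. For such problems, \citet{Robins08,Robins09} identified $d/2$ as the critical total smoothness for root-$N$ estimation. \citet{Liu} obtained efficiency above this threshold without smoothness of the covariate density. \citet{NeweyRobins} reduced the bias by fitting the two nuisance functions on separate samples; see also \citet{McClean}. We use this device in the upper bounds, and the random sign perturbations of \citet{Robins09} in one of the lower bounds.

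\paragraph*{Coverage accuracy}
The worst-case coverage error was studied by \citet{HallJing} for one-sided intervals for a location parameter. \citet{CCF} found its optimal rate within a class of Wald intervals based on local polynomial regression. Edgeworth expansions for particular semiparametric statistics were derived by \citet{NR} and \citet{CFJM} under Cram\'er's condition. For a bounded mean without nuisance functions, betting methods give finite-sample validity with nearly optimal width \citep{VO,MR}. We know of no published result that determines the best coverage error over all efficient regions for a doubly robust functional.

\subsection{Our contributions}

Throughout, the dimensions are fixed, $g$ is bounded near $\theta_0$, and $s$ is the sum of the H\"older indices of the two nuisance functions. Confidence regions may be randomized. The lower bounds need $g$ to be a function of the response alone and the model to be large enough (Condition~\ref{con:lower}).

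First, suppose the source covariate density is bounded away from zero and infinity, and $s>d/2$. We show that an efficient two-sided region can have coverage error $O(e_N)$ if and only if $e_N/N^{1-2s/d}\to\infty$. There is no logarithmic gap, and the density need not be smooth.

Second, we allow arbitrary covariate distributions of intrinsic dimension $d_0<2s$, including those on unknown manifolds. The optimal exponent is then $\min(2s/d_0-1,1)$. The ceiling at one is caused by a single rare stratum and holds at every smoothness level.

Third, we prove a calibration theorem that is not specific to covariate shift. It converts a sum of many small independent terms, each observed in a few replicates, into a test whose acceptance probability is that of a Gaussian shift experiment up to a prescribed polynomial order.

\subsection{Organization}

Section~\ref{sec:setup} defines the models and the criterion. Sections~\ref{sec:moment} and~\ref{sec:nuisance} construct the moment functions and the nuisance estimators. Section~\ref{sec:inference} gives the confidence regions, and Section~\ref{sec:lower} the matching lower bounds. Sections~\ref{sec:related} and~\ref{sec:discussion} contain comparisons and limitations. All proofs are in the appendices.

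\section{Notation and problem setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean or operator norm, $\|\xi\|_q=(\E|\xi|^q)^{1/q}$ for a random vector $\xi$, and $\|v\|_P$ for the $L_2(P)$ norm of a function $v$. A standard normal vector in $\R^p$ is denoted by $\cN$. For $\beta>0$, $\cH^\beta(B)$ is the usual H\"older ball of radius $B$ on $[0,1]^d$. Positive constants $C$ and $c$ may change between lines. They depend neither on $N$ nor on the particular distribution in the model.

We observe $n_0$ independent copies of $Z=(X,Y)\sim P$ and, independently, $n_1$ independent copies of $X\sim Q_X$, where $X\in[0,1]^d$. Let $N=n_0+n_1$, with $n_0/N$ bounded away from zero and one. The known function $g(z,\theta)$ takes values in $\R^k$, with $\theta\in\R^p$ and $k\ge p$. Put
\[
\mu(\theta)=\E_Q\{g(Z,\theta)\},\qquad r_0=dQ_X/dP_X,\qquad m_0(x,\theta)=\E\{g(Z,\theta)\mid X=x\}.
\]
Fix $\beta_1,\beta_2>0$ and $B>1$, and let $s=\beta_1+\beta_2$.

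\begin{con}\label{con:g}
(i) The function $\mu$ has a unique zero $\theta_0$.
(ii) On the ball $|\theta-\theta_0|\le 1/B$, we have $|g(Z,\theta)|\le B$ almost surely, $\E_P|g(Z,\theta)-g(Z,\theta_0)|^2\le B|\theta-\theta_0|$, and $\mu$ has first and second derivatives bounded by $B$.
(iii) With $\Gamma=\partial\mu(\theta_0)/\partial\theta^\top$, the eigenvalues of $\Gamma^\top\Gamma$ and of $\E_P\{r_0^2(g-m_0)^{\otimes2}\}+\E_Q(m_0^{\otimes2})$, evaluated at $\theta_0$, are at least $1/B$.
\end{con}

\begin{con}\label{con:shift}
(i) $P_{Y|X}=Q_{Y|X}$, and $r_0$ exists and has a nonnegative version in $\cH^{\beta_1}(B)$.
(ii) For $|\theta-\theta_0|\le1/B$, each coordinate of $m_0(\cdot,\theta)$ has a version in $\cH^{\beta_2}(B)$.
\end{con}

Condition~\ref{con:g} does not require $g$ to be continuous, so quantiles are covered. We consider two models, each consisting of pairs $(P,Q)$ that satisfy both conditions.
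\begin{itemize}
\item In $\Mreg$, $P_X$ has a Lebesgue density between $1/B$ and $B$ on $[0,1]^d$.
\item In $\cM_{d_0}$, where $d_0\in\{1,\dots,d\}$, at most $B2^{jd_0}$ dyadic cubes of side $2^{-j}$ have positive $P_X$-probability, for every $j\ge0$.
\end{itemize}
The model $\cM_d$ puts no restriction on $P_X$ and contains $\Mreg$.

To define efficiency, let
\begin{align*}
\Omega(\theta)&=\frac N{n_0}\E_P\big[r_0^2(X)\{g(Z,\theta)-m_0(X,\theta)\}^{\otimes2}\big]+\frac N{n_1}\E_Q\{m_0(X,\theta)^{\otimes2}\},\\
\bar\Psi&=\frac1{n_0}\sum_{\rm source}r_0(X_i)\{g(Z_i,\theta_0)-m_0(X_i,\theta_0)\}+\frac1{n_1}\sum_{\rm target}m_0(X_i,\theta_0).
\end{align*}
With $\Omega=\Omega(\theta_0)$, the efficiency bound is $\Sigma=(\Gamma^\top\Omega^{-1}\Gamma)^{-1}$ \citep{CHT}. The oracle standardized statistic is
\[
T^\circ(\theta)=\sqrt N\,\Sigma^{-1/2}(\theta-\theta_0)+\sqrt N\,\Sigma^{1/2}\Gamma^\top\Omega^{-1}\bar\Psi .
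\]
Fix $\alpha\in(0,1)$. An index $\iota$ records the number of sides. For $\iota=2$, let $\cA\subset\R^p$ be the centred ball with $\Prob(\cN\in\cA)=1-\alpha$. For $\iota=1$, let $p=1$ and let $\cA$ be the half-line $(-\infty,z_{1-\alpha}]$ with the same probability. The oracle region is $\cC_N^\circ=\{\theta:T^\circ(\theta)\in\cA\}$.

\begin{definition}\label{def:eff}
A sequence of possibly randomized regions $\cC_N$ is \emph{efficient} on a model $\cM$ if, for every $M<\infty$,
\[
\sup_{(P,Q)\in\cM}\ \sup_{|\theta-\theta_0|\le M/\sqrt N}\Prob(\theta\in\cC_N\,\triangle\,\cC_N^\circ)\to0 .
\]
Its \emph{coverage error} is $\CE=\sup_{(P,Q)\in\cM}|\Prob(\theta_0\in\cC_N)-(1-\alpha)|$.
\end{definition}

A Wald, bootstrap or EL region built on an efficient estimator satisfies this definition on any model over which its usual first-order expansion holds uniformly. Some restriction is necessary, since reporting $\R^p$ with probability $1-\alpha$ and the empty set otherwise gives zero error. As in the theory of Bartlett correction, $\CE$ counts both overcoverage and undercoverage.

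\section{Orthogonal moment functions}\label{sec:moment}

We divide the data into batches of random size. A source or target \emph{batch of intensity $\nu$} consists of the next Poisson$(\nu)$ unused observations of that sample, all sizes being drawn independently. In the analysis we extend both samples to infinite sequences, so the batches are independent Poisson processes. If the batches require more observations than are available, the procedure reports $\R^p$. This event will have negligible probability.

Let $a=a_N\to\infty$ be an integer with $a\le\lceil\log N\rceil^4$. A \emph{replicate of size $n$} consists of independent estimators $\hat r$ and $\hat m$, together with a fresh source batch and a fresh target batch of intensities
\[
\nu_0=(1-a^{-1/2})\,n\,n_0/N,\qquad \nu_1=(1-a^{-1/2})\,n\,n_1/N .
\]
On these two evaluation batches we compute the orthogonal moment function of \citet{YanChen},
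\begin{equation}\label{eq:muhat}
\hat\mu(\theta)=\frac1{\nu_0}\sum_{\rm source}\hat r(X_i)\{g(Z_i,\theta)-\hat m(X_i,\theta)\}+\frac1{\nu_1}\sum_{\rm target}\hat m(X_i,\theta).
\end{equation}
Given the nuisance estimators, its mean is $\mu(\theta)-\int(\hat r-r_0)(\hat m-m_0)\,dP$. Writing $\bar r=\E\hat r$ and $\bar m=\E\hat m$, independence gives
\begin{equation}\label{eq:bias}
\E\hat\mu(\theta)-\mu(\theta)=-\int(\bar r-r_0)(\bar m-m_0)\,dP .
\end{equation}
We therefore want nuisance estimators with very small bias. Their variances may tend to zero slowly.

\section{Estimation of nuisance functions}\label{sec:nuisance}

\subsection{Local interpolation and imputation}

Attach an independent uniform variable on $[0,1]$ to every observation and regard it as an extra coordinate of the covariate. This leaves $r_0$ and $m_0$ unchanged, and serves only to split cells of large probability. Let $j_1=\lceil\log_2N\rceil$. For $j\le j_1$, the partition $\cP_j$ divides the original $d$ coordinates into dyadic cubes of side $2^{-j}$. For $j_1<j\le2j_1$, $\cP_j$ halves each cell of $\cP_{j-1}$ along the extra coordinate.

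Let $\mathsf p(x)$ be the vector of all $d_*$ monomials in the original coordinates of degree at most $\bar\beta$, an integer with $\bar\beta\ge\max(\beta_1,\beta_2)$. A finite set of points \emph{represents} $x$ if
\begin{equation}\label{eq:rep}
\mathsf p(x)=\sum_iw_i\,\mathsf p(X_i)\quad\text{for some weights with}\quad\sum_i|w_i|\le w_* .
\end{equation}
The constant $w_*\ge d_*$ is chosen as follows. Take $d_*$ interior points of the unit cube at which the vectors $\mathsf p$ are linearly independent. By continuity, for $w_*$ large there are small disjoint cubes around them such that any choice of one point from each represents every point of the unit cube. By affine invariance the same holds in every dyadic cube.

Fix a coarsest level $j_0$. Given a batch of covariates $X_i$ with responses $V_i$, let $j(x)$ be the largest $j\in[j_0,2j_1]$ such that the batch points in the cell of $\cP_j$ containing $x$ represent $x$. The \emph{interpolant} is $\check u(x)=\sum_iw_iV_i$, where the weights are supported on that cell and have the least Euclidean norm subject to \eqref{eq:rep}. If there is no such level, set $\check u(x)=0$.

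We define $\hat m(\cdot,\theta)$ as the average of $L$ interpolants of $V_i=g(Z_i,\theta)$, computed from $L$ source batches of intensity $\nu$. This is a multiple imputation with signed weights. The weights do not depend on $\theta$, so they are computed once.

\subsection{Density ratio estimation}

Pool a source batch and a target batch of equal intensity, and let $V_i$ indicate membership of the target batch. Then $\E(V\mid X)=\pi_0(X)$, where $\pi_0=r_0/(1+r_0)$, and $r_0=\sum_{l\ge1}\pi_0^l$. For each $l\ge1$, let $\hat\pi_l$ be the average of $L$ interpolants from fresh pooled batches of intensity $\nu/l^2$. Define
\begin{equation}\label{eq:rhat}
\hat r=\sum_{l\ge1}\hat\pi_1\hat\pi_2\cdots\hat\pi_l .
\end{equation}
The total intensity is $O(\nu L)$. Only finitely many batches are nonempty, so the sum terminates. Independent factors avoid the bias that a plug-in odds estimator would have. They are a standard device for estimating reciprocals in Monte Carlo work \citep{Booth}.

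We use two schemes, with the following tuning parameters and notation.
\begin{center}
\begin{tabular}{cccccc}
\hline
Scheme & Model & $2^{j_0d}$ & Range of $\nu$ & $\rho_t$ & $\Lambda$\\
\hline
I & $\Mreg$ & $\asymp N^{5/6}$ & $[N^{11/12},N]$ & $\nu^{-t/d}$ & $1$\\
II & $\cM_{d_0}$ & $\asymp\log N$ & $[N^{1/4},N]$ & $\nu^{-\min(t/d_0,1)}\log N$ & $\log N$\\
\hline
\end{tabular}
\end{center}

\begin{thm}\label{thm:nuisance}
Use either scheme on its model, with $L\to\infty$ and $|\theta-\theta_0|\le1/B$. Let $\hat u$ be $\hat r$ or a coordinate of $\hat m(\cdot,\theta)$, let $u_0$ be its target, and let $\bar u=\E\hat u$. For every $q\ge2$ and all large $N$:

\noindent(i) $\sup_x|\bar u(x)|\le C$ and $\sup_x\|\hat u(x)-\bar u(x)\|_q\le C_qL^{-1/2}$;

\noindent(ii) $\|\bar u-u_0\|_P\le CN^{-c}$ and $\int|\bar r-r_0|\,|\bar m-m_0|\,dP\le C\rho_s$;

\noindent(iii) $\|\int(\hat u-\bar u)v\,dP\|_q\le C_q\Lambda(\nu L)^{-1/2}\|v\|_P$ for every fixed function $v$.
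\end{thm}

In a replicate of size $n$ we take $\nu=n/a^3$ and $L=a^2$. In Scheme II we always take $a=\lceil\log N\rceil^4$. Training thus uses a fraction $O(1/a)$ of the replicate. Let $\mu^*(\theta)$ be \eqref{eq:muhat} with $r_0$ and $m_0$ in place of $\hat r$ and $\hat m$.

\begin{lem}\label{lem:replicate}
In the setting of Theorem~\ref{thm:nuisance}, with these choices,
\[
|\E\hat\mu(\theta)-\mu(\theta)|\le C\rho_s,\qquad
n\,|\Var\{\hat\mu(\theta)-\mu^*(\theta)\}|\le Ca^{-1/2},\qquad
\sqrt n\,\|\hat\mu(\theta)-\E\hat\mu(\theta)\|_q\le C_q .
\]
\end{lem}

\section{Dual empirical likelihood inference}\label{sec:inference}

\subsection{Calibration at imaginary multipliers}

The dual form of EL is a product $\prod_l(1+\lambda^\top\xi_l)$ in a Lagrange multiplier $\lambda$ \citep{Mykland}. For independent $\xi_l$, its expectation depends only on their means. For imaginary $\lambda$ it is close to a complex exponential of their sum, a fact used by \citet{McLeish} to prove central limit theorems. We combine these two properties.

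Fix $J\ge3$. Let $\xi_{cl}\in\R^p$, for $c\le K$ and $l\le J$, be independent, with a law that does not depend on $l$. Put $T=J^{-1}\sum_{c,l}\xi_{cl}$. For $\omega\in\R^p$ define $D(\omega)=\prod_{c\le K}D_c(\omega)$, where
\begin{equation}\label{eq:D}
D_c(\omega)=\int_0^\infty\frac{t^Je^{-t}}{J!}\prod_{l=1}^J\Big(1+\frac{\ii\,\omega^\top\xi_{cl}}t\Big)dt
=\sum_{I\subset\{1,\dots,J\}}\frac{(J-|I|)!}{J!}\prod_{l\in I}\ii\,\omega^\top\xi_{cl}.
\end{equation}

Next we smooth the acceptance set. For a large number $W$, let $\cA_W=\cA\cap\{|z|\le W\}$. Let $\psi_0$ be the convolution of the indicator of $\cA_W$ with the Fej\'er density $\prod_{i\le p}(1-\cos Wz_i)/(\pi Wz_i^2)$. Then $\psi_0(z)=\int\hat\psi(\omega)e^{\ii\omega^\top z}d\omega$, where $\hat\psi$ is supported on $[-W,W]^p$. Define
\begin{align}
\psi(z)&=1-\alpha+(1-W^{-1/4})\{\psi_0(z)-\E\psi_0(\cN)\},\nonumber\\
\Pi_0&=1-\alpha+(1-W^{-1/4})\int\hat\psi(\omega)e^{-|\omega|^2/2}\{D(\omega)-1\}\,d\omega .\label{eq:Pi}
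\end{align}
The variable $\Pi_0$ is real, because $D(-\omega)=\overline{D(\omega)}$. Let $\Pi$ be the point of $[\psi(T)-1/W,\psi(T)+1/W]$ nearest to $\Pi_0$. The test \emph{accepts} if $U\le\Pi$, where $U$ is an independent uniform variable on $[0,1]$.

\begin{thm}\label{thm:calib}
Let $K,W\to\infty$ with $W\le\log K$.

\noindent(i) For any values of the $\xi_{cl}$, if $CW^{-1/4}<U<1-CW^{-1/4}$ and $T$ is farther than $W^{-1/2}$ from the boundary of $\cA_W$, then the test accepts exactly when $T\in\cA_W$.

\noindent(ii) Suppose that $\max_c\|\xi_{c1}\|_q=O(K^{-2/5})$ for every $q$, and that $W^{2p+3}|\Var(T)-I_p|\to0$. Then
\[
\Prob(\text{accept})=\E\psi(\cN+\E T)+O(K^{1-J/3}),
\]
and consequently $|\Prob(\text{accept})-(1-\alpha)|\le|\E T|^\iota+O(K^{1-J/3})$. These bounds are uniform over any family on which the assumptions hold uniformly.
\end{thm}

The variance of $T$ may approach the identity arbitrarily slowly without affecting the order of the remainder. Part (i) shows that, outside an event of vanishing probability, the correction changes the decision only near the boundary.

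\subsection{Asymptotic results for the confidence regions}

We form an array $\zeta_{cl}(\theta)$ from independent replicates.
\begin{itemize}
\item In Scheme I, take $J$ replicates of size $n=N/J$, and let $c$ index the $K=2^{j_0d}$ cells of $\cP_{j_0}$. Let $\zeta_{cl}(\theta)$ be $\sqrt N$ times the part of \eqref{eq:muhat}, for replicate $l$, that comes from evaluation points in cell $c$.
\item In Scheme II, take $K=\lceil N^\kappa\rceil$ for a small $\kappa\in(0,1/2)$. Take $JK$ replicates $\hat\mu_{cl}$ of size $n=N/(JK)$, and let $\zeta_{cl}(\theta)=\sqrt N\hat\mu_{cl}(\theta)/K$.
\end{itemize}

A small pilot sample is used for standardization. Compute $\tilde r$ and $\tilde m$ by Scheme II with $\nu=N^{1/2}$ and $L=\lceil N^{1/4}\rceil$. Substitute them in $\Omega(\theta)$ and in $\mu(\theta)=\E_P\{r_0(X)g(Z,\theta)\}$, and replace each expectation by the sum over a fresh batch of intensity $N^{3/4}$, divided by $N^{3/4}$. This gives $\tilde\Omega(\theta)$ and $\tilde\mu(\theta)$. Raise any eigenvalue of $\tilde\Omega(\theta)$ below $1/(2B)$ to that value. Let $\tilde\Gamma(\theta)$ be the matrix of forward difference quotients of $\tilde\mu$ with step $1/\log N$, replaced by a fixed matrix of rank $p$ if it is rank deficient. Set
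\[
A(\theta)=(\tilde\Gamma^\top\tilde\Omega^{-1}\tilde\Gamma)^{-1/2}\,\tilde\Gamma^\top\tilde\Omega^{-1},\qquad W=a^{1/(8p+16)} .
\]
The region $\cC_N$ is the set of $\theta$ at which the test accepts the array $\xi_{cl}=A(\theta)\zeta_{cl}(\theta)$. The same $U$ is used for all $\theta$.

\begin{thm}\label{thm:upper}
(i) Let $s>d/2$ and $e_N/N^{\iota(1/2-s/d)}\to\infty$. With Scheme I, $J\ge3+8s/d$ and $a\to\infty$ slowly enough, $\cC_N$ is efficient on $\Mreg$ and $\CE=O(e_N)$.

\noindent(ii) Let $s>d_0/2$ and $\epsilon>0$. With Scheme II, $\kappa$ small enough and $J\ge3+3/\kappa$, $\cC_N$ is efficient on $\cM_{d_0}$ and
\[
\CE=O\big(N^{\iota\{1/2-\min(s/d_0,1)\}+\epsilon}\big).
\]
\end{thm}

Let $T(\theta)=J^{-1}A(\theta)\sum_{c,l}\zeta_{cl}(\theta)$. For $\iota=2$, Theorem~\ref{thm:calib}(i) shows that, with probability tending to one, $\cC_N$ lies between two score regions $\{\theta:|T(\theta)|^2\le\chi^2_{p,1-\alpha}\pm o(1)\}$.

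\section{Lower bounds for the coverage error}\label{sec:lower}

The lower bounds require the model to contain some perturbations of one simple pair.

\begin{con}\label{con:lower}
The estimating function has the form $g(y,\theta)$. There is a law $G$ for $Y$ such that $P=Q=\mathrm{Unif}[0,1]^d\times G$ satisfies Conditions~\ref{con:g} and~\ref{con:shift} with some constant $B_0$. The constant $B$ is sufficiently large in terms of $B_0$, $d$, $\beta_1$ and $\beta_2$.
\end{con}

For large $B$, this holds for the target mean and for every target quantile.

\begin{thm}\label{thm:lower}
Assume Condition~\ref{con:lower}.

\noindent(i) Let $\cC_N$ be efficient on $\cM_{d_0}$, or on $\Mreg$, in which case put $d_0=d$. If $s>d_0/2$, then
\[
\CE\big/N^{\iota(1/2-s/d_0)}\to\infty .
\]
If $s\le d_0/2$, then $\CE\ge c(\log N)^{-\iota}$ for all large $N$.

\noindent(ii) Let $\cC_N$ be efficient on $\cM_{d_0}$. Whatever the values of $\beta_1$ and $\beta_2$, we have $N^{\iota/2+\epsilon}\,\CE\to\infty$ for every $\epsilon>0$.
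\end{thm}

The perturbations in the proof all have the same $\theta_0$, so an accurate region must have nearly constant coverage along them. Efficiency forces a certain finite difference, or Laurent coefficient, of the coverage probability to be nonzero. Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the main result.

\begin{coro}\label{cor:main}
Assume Condition~\ref{con:lower}, and let $\tau>0$.

\noindent(i) On $\Mreg$ with $s>d/2$, an efficient region with $\CE=O(e_N)$ exists if and only if $e_N/N^{\iota(1/2-s/d)}\to\infty$. For any $s$, one with $\CE=O(N^{-\tau})$ exists if and only if $s>d(1/2+\tau/\iota)$.

\noindent(ii) On $\cM_{d_0}$ with $s>d_0/2$, put $\tau_*=\iota\{\min(s/d_0,1)-1/2\}$. An efficient region with $\CE=O(N^{-\tau})$ exists if $\tau<\tau_*$, and does not exist if $\tau>\tau_*$.
\end{coro}

For two-sided regions on $\Mreg$, the classical order $N^{-1}$ thus requires exactly $s>d$, and the Bartlett order $N^{-2}$ requires exactly $s>3d/2$. Each further power of $N^{-1}$ costs another $d/2$ derivatives.

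\section{Related methods}\label{sec:related}

For fixed $d$, the smoothness requirement of \citet{YanChen} for Wilks' theorem is
\[
\frac{\beta_1}{2\beta_1+d}+\frac{\beta_2}{2\beta_2+d+1}>\frac12,\qquad\text{equivalently}\qquad4\beta_1\beta_2>d(d+1).
\]
Their $\beta_2$ is the smoothness of the conditional density. For a bounded response and a bounded $g(y,\theta)$, this implies Condition~\ref{con:shift}(ii). Their requirement gives $s\ge2\sqrt{\beta_1\beta_2}>d$. At these smoothness levels, a two-sided error $o(N^{-1})$ is therefore attainable on $\Mreg$.

They do not assume a lower bound on the covariate density. Without one, Corollary~\ref{cor:main} shows that the optimal two-sided exponent at their smoothness levels is exactly one. Under Condition~\ref{con:lower}, no efficient modification of their region, whether by Bartlett correction or by bootstrap, can then reach the order $N^{-2}$ uniformly. Smoothness in the response does not help. If $G$ has a smooth positive density on a compact interval, the perturbations in Appendix~\ref{app:lower} can be chosen with conditional densities that are jointly $\beta_2$-H\"older and bounded away from zero.

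\section{Discussion}\label{sec:discussion}

In the models studied here, the optimal two-sided coverage error is, in order of magnitude, $N$ times the square of an irreducible bias. The bias is about $N^{-s/d}$ when the covariate density is bounded above and below. It cannot be much smaller than $N^{-1}$ when strata of probability about $1/N$ are allowed.

The results have several limitations. The dimensions are fixed, and the estimating function and the density ratio are bounded. The regions are randomized and need not be convex. They are designed to establish the optimal order, and we make no claim about their performance in small samples. Finally, on $\cM_{d_0}$ we have determined the exponent but not the subpolynomial factors.

\appendix

\section{Proofs for Section~\ref{sec:nuisance}}

For independent $\eta_i$ and $q\ge2$, the Marcinkiewicz--Zygmund and Minkowski inequalities give
\begin{equation}\label{eq:MZ}
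\Big\|\sum_i(\eta_i-\E\eta_i)\Big\|_q\le C_q\Big(\sum_i\|\eta_i\|_q^2\Big)^{1/2}.
\end{equation}
Consider a batch of intensity $\nu\ge1$ from a law $F$. We have $\Var\{\sum_if(Z_i)\}=\nu\int f^{\otimes2}dF$. Splitting the batch into $\lceil\nu\rceil$ independent ones and using \eqref{eq:MZ} gives
\begin{equation}\label{eq:Pois}
\Big\|\nu^{-1}\sum_if(Z_i)-\int f\,dF\Big\|_q\le C_q\,\nu^{-1/2}\Big(\int|f|^q\,dF\Big)^{1/q}.
\end{equation}
We also use the multivariate Mecke formula \citep[Chapter 4]{LastPenrose}. For a Poisson process $\mathcal X$ with intensity measure $\lambda$ and $f\ge0$, it states that
\[
\int\E f(x_1,\dots,x_q;\mathcal X)\,d\lambda^q=\E\sum f\big(x_1,\dots,x_q;\mathcal X\setminus\{x_1,\dots,x_q\}\big),
\]
where the sum is over ordered $q$-tuples of distinct points of $\mathcal X$.

\begin{lem}\label{lem:interp}
Use either scheme on its model. Let $l\ge1$ and $\nu'=\nu/l^2$. Consider a Poisson process of pairs $(X_i,V_i)$ whose covariates have a finite intensity measure $\lambda\ge\nu'P_X$. Suppose $|V|\le B$ and $\E(V\mid X)=u_0(X)$, with $u_0\in\cH^\beta(C)$ and $\beta\le\bar\beta$. Put $H(x)=2^{-\min\{j(x),j_1\}}$, and $H(x)=1$ if $j(x)$ is undefined. Then:

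\noindent(i) $|\check u|\le C$, $|\E\check u(x)-u_0(x)|\le C\,\E H(x)^\beta$, and $|\E\check u(x)|\le|u_0(x)|+C2^{-j_0\beta}$;

\noindent(ii) $\int\E H^t\,dP\le C_t\,l^{C_t}\rho_t$ for every $t>0$;

\noindent(iii) $\|\int(\check u-\E\check u)v\,dP\|_q\le C_q\,l\,\Lambda\,\nu^{-1/2}\|v\|_P$ for every $q\ge2$.
\end{lem}

\begin{proof}
(i) The weights depend only on the covariates, have absolute sum at most $w_*$, and reproduce the Taylor polynomial of $u_0$ at $x$. Given the covariates, the mean of $\check u(x)$ is therefore $u_0(x)+O\{H(x)^\beta\}$ if $j(x)$ is defined, and zero otherwise. All three claims follow.

For the other parts, let $F_c$ be the set of $x$ in a cell $c$ that are not represented by the batch points in $c$. We claim that, for every integer $q\ge1$,
\begin{equation}\label{eq:fail}
\|P(F_c)\|_q\le qd_*/\nu' .
\end{equation}
Every finite set of points has a subset of at most $d_*$ points that represents all of them. Indeed, choose among the vectors $\mathsf p(X_i)$ a basis of their span with maximal volume. By Cramer's rule all coefficients lie in $[-1,1]$. This is the barycentric spanner of \citet{AK}.

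Remove $q$ such subsets successively from the batch points in $c$. Any remaining point is represented by each of these $q$ disjoint subsets. It is therefore still represented after it and any $q-1$ other points are deleted. Hence there are at most $(qd_*)^q$ ordered $q$-tuples of points in $c$ none of whose members is represented by the points of $c$ outside the tuple. The Mecke formula gives $\E\lambda(F_c)^q\le(qd_*)^q$, which proves \eqref{eq:fail}.

On $\Mreg$, the choice of $w_*$ gives a further bound. For a cell of $\cP_j$ with $j\le j_1$, the set $F_c$ is empty when each of the $d_*$ small cubes contains a batch point. So, for a constant $c_1>0$,
\begin{equation}\label{eq:failreg}
\Prob(F_c\ne\emptyset)\le d_*\exp(-c_1\nu'2^{-jd}).
\end{equation}

(ii) Let $b_j=\sum_{c\in\cP_j}\E P(F_c)$. By the definition of $H$,
\[
\int\E H^t\,dP\le N^{-t}+b_{j_0}+\sum_{j_0<j\le j_1}2^{-(j-1)t}b_j .
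\]
In Scheme II, \eqref{eq:fail} gives $b_j\le\min(1,C2^{jd_0}/\nu')$. Hence $b_{j_0}\le C\log N/\nu'$, and each of the $O(\log N)$ terms of the sum is at most $C\nu'^{-\min(t/d_0,1)}$. In Scheme I, \eqref{eq:failreg} bounds the sum by $C\nu'^{-t/d}$. It also gives $b_{j_0}\le C_M(l^2N^{-1/12})^M$ for every $M$. This proves (ii).

(iii) For $c\in\cP_j$, put $E_c=\{x\in c:j(x)=j\}$ and $\eta_c=\int_{E_c}\check uv\,dP$. Then $\int\check uv\,dP=\sum_j\sum_{c\in\cP_j}\eta_c$. The variable $\eta_c$ depends only on the batch points in $c$, so these variables are independent within each level. Moreover $\eta_c^2\le CP(E_c)\int_cv^2\,dP$. By \eqref{eq:MZ}, the norm in (iii) is at most
\[
C_q\|v\|_P\sum_{j=j_0}^{2j_1}\max_{c\in\cP_j}\|P(E_c)\|_q^{1/2}.
\]
If $j<2j_1$, then $E_c$ is contained in the union of the sets $F_{c'}$ over the children $c'$ of $c$. If $j=2j_1$, then $P(E_c)\le1/N$. By \eqref{eq:fail}, the last sum is at most $C_q\nu'^{-1/2}\log N$, as required in Scheme II.

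In Scheme I, \eqref{eq:failreg} gives $\|P(E_c)\|_q\le C2^{-jd}\exp(-c_q\nu'2^{-jd})$ for $j<j_1$. For $j\ge j_1$ we have $P(E_c)\le B2^{j_1-j}/N$. The square roots of these bounds sum to at most $C_q\nu'^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuisance}]
For $\hat m$, parts (i) and (iii) follow from Lemma~\ref{lem:interp} and \eqref{eq:MZ}. The lemma also applies to the pooled batches, since $\pi_0\in\cH^{\beta_1}(C)$. We have $\pi_0\le B/(B+1)$, $j_0\to\infty$ and $L\to\infty$. Thus, for each $q$ and large $N$,
\[
\sup_{l,x}\|\hat\pi_l(x)\|_q\le\gamma:=\frac{B+1}{B+2}<1 .
\]
Let $\bar\pi_l=\E\hat\pi_l$. By independence, $\bar r=\sum_l\bar\pi_1\cdots\bar\pi_l$, which is bounded. Telescoping each product gives
\[
\hat r-\bar r=\sum_{l\ge1}(\hat\pi_l-\bar\pi_l)R_l,\qquad
R_l=\bar\pi_1\cdots\bar\pi_{l-1}\Big(1+\sum_{i>l}\hat\pi_{l+1}\cdots\hat\pi_i\Big).
\]
Here $R_l$ is independent of $\hat\pi_l$, and $\sup_x\|R_l(x)\|_q\le C\gamma^l$. Part (i) follows. Minkowski's inequality gives $\big\|\,\|R_lv\|_P\big\|_q\le C\gamma^l\|v\|_P$. Apply Lemma~\ref{lem:interp}(iii) and \eqref{eq:MZ} conditionally on $R_l$, and sum over $l$, to obtain (iii).

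Let $H_l$ and $H$ be the functions of Lemma~\ref{lem:interp} for one interpolant in $\hat\pi_l$ and in $\hat m$. Telescoping again gives $|\bar r-r_0|\le C\sum_l\gamma^l\,\E H_l^{\beta_1}$, and we have $|\bar m-m_0|\le C\,\E H^{\beta_2}$. By the inequalities of Jensen and H\"older,
\[
\int|\bar r-r_0|\,|\bar m-m_0|\,dP\le C\sum_l\gamma^l\Big(\int\E H_l^s\,dP\Big)^{\beta_1/s}\Big(\int\E H^s\,dP\Big)^{\beta_2/s}\le C\rho_s .
\]
Similarly $\|\bar r-r_0\|_P^2\le C\rho_{2\beta_1}$ and $\|\bar m-m_0\|_P^2\le C\rho_{2\beta_2}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replicate}]
The first claim follows from \eqref{eq:bias} and Theorem~\ref{thm:nuisance}(ii). The conditional mean of $\hat\mu$ given $(\hat r,\hat m)$, minus $\E\hat\mu$, equals
\[
-\int(\hat r-\bar r)(\hat m-m_0)\,dP-\int(\bar r-r_0)(\hat m-\bar m)\,dP .
\]
Apply Theorem~\ref{thm:nuisance}(iii), conditioning on $\hat m$ in the first term. Since $\Lambda\le a^{1/4}$, the $L_q$ norm of this expression is at most
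\[
C_q\Lambda(a/n)^{1/2}(a^{-1}+N^{-c})\le C_q\,a^{-1/4}n^{-1/2}.
\]
The conditional variance of $\hat\mu-\mu^*$ has norm at most
\[
\nu_0^{-1}\int|\hat r(g-\hat m)-r_0(g-m_0)|^2\,dP+\nu_1^{-1}\int|\hat m-m_0|^2\,dQ .
\]
By Theorem~\ref{thm:nuisance}(i)--(ii) and the independence of $\hat r$ and $\hat m$, its expectation is at most $Ca^{-2}/n$. This proves the second claim. The third follows by applying \eqref{eq:Pois} conditionally on $(\hat r,\hat m)$ and using Theorem~\ref{thm:nuisance}(i).
\end{proof}

\section{Proofs for Section~\ref{sec:inference}}

\begin{proof}[Proof of Theorem~\ref{thm:calib}]
(i) The Fej\'er density has mass $O(W^{-1/2})$ outside the ball of radius $W^{-1/2}$. So $\psi_0$ is within $O(W^{-1/2})$ of the indicator of $\cA_W$ at points farther than $W^{-1/2}$ from the boundary. It follows that $\E\psi_0(\cN)=1-\alpha+O(W^{-1/2})$. At those points $\psi$ is therefore within $O(W^{-1/4})$ of the indicator. Since $|\Pi-\psi(T)|\le1/W$, part (i) follows.

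(ii) As $0\le\psi_0\le1$, we have $cW^{-1/4}\le\psi\le1-cW^{-1/4}$ for large $W$. Hence $0\le\Pi\le1$ and $\Prob(\text{accept})=\E\Pi$. Note that $\int|\hat\psi|\le CW^{2p}$. All bounds below are uniform over $\omega\in[-W,W]^p$.

\emph{Step 1: the mean of $\Pi_0$.} Put $b_c=\E\xi_{c1}$, so that $\E T=\sum_cb_c$. By \eqref{eq:D},
\[
\E D_c(\omega)=\sum_{j=0}^J\frac{(\ii\omega^\top b_c)^j}{j!}=e^{\ii\omega^\top b_c}\big[1+O\{(WK^{-2/5})^{J+1}\}\big].
\]
Independence gives $\E D(\omega)=e^{\ii\omega^\top\E T}+O\{K(WK^{-2/5})^{J+1}\}$. For every $b$ we have $\int\hat\psi(\omega)e^{\ii\omega^\top b-|\omega|^2/2}d\omega=\E\psi_0(\cN+b)$. Since $W\le\log K$,
\begin{equation}\label{eq:meanPi}
\E\Pi_0=\E\psi(\cN+\E T)+O(K^{1-J/3}).
\end{equation}

\emph{Step 2: $\Pi=\Pi_0$ with high probability.} Let $\bar\xi_c$ be the average of $\xi_{c1},\dots,\xi_{cJ}$, and put
\[
V_c=\frac1{J(J-1)}\sum_l(\xi_{cl}-\bar\xi_c)^{\otimes2},\qquad V=\sum_cV_c,\qquad M_c=W\max_l|\xi_{cl}| .
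\]
Then $\E V=\Var(T)$. Collecting the terms of degree at most two in \eqref{eq:D} gives
\begin{equation}\label{eq:Dexp}
D_c(\omega)=1+\ii\omega^\top\bar\xi_c-\tfrac12(\omega^\top\bar\xi_c)^2+\tfrac12\omega^\top V_c\,\omega+O(M_c^3+M_c^J).
\end{equation}
Let $\mathcal E$ be the event that $\max_{c,l}|\xi_{cl}|\le K^{-3/8}$ and $|V-\Var(T)|\le K^{-1/8}$. By \eqref{eq:MZ}, $\|V-\Var(T)\|_q=O(K^{-3/10})$ for every $q$. Markov's inequality then shows that $\Prob(\mathcal E^c)$ is smaller than every power of $1/K$. On $\mathcal E$, taking logarithms in \eqref{eq:Dexp} and summing gives
\[
D(\omega)=\exp\{\ii\omega^\top T+\tfrac12\omega^\top V\omega+O(W^3K^{-1/8})\}.
\]
Therefore, on $\mathcal E$,
\begin{align*}
|\Pi_0-\psi(T)|&\le\int|\hat\psi(\omega)|\,\big|e^{-|\omega|^2/2}D(\omega)-e^{\ii\omega^\top T}\big|\,d\omega\\
&\le CW^{2p}\{W^2|\Var(T)-I_p|+W^3K^{-1/8}\}=o(1/W).
\end{align*}
So $\Pi=\Pi_0$ on $\mathcal E$ for large $K$.

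\emph{Step 3: the complement of $\mathcal E$.} By \eqref{eq:Dexp}, $\E|D_c(\omega)|^2=1+\omega^\top(\E V_c)\omega+O(W^3K^{-6/5})$. Hence
\[
\E|D(\omega)|^2\le C\exp\{\omega^\top\Var(T)\omega\}\le Ce^{|\omega|^2},
\]
and $\|\Pi_0\|_2\le CW^{2p}$. The Cauchy--Schwarz inequality gives $\E|\Pi-\Pi_0|\le CW^{2p}\Prob(\mathcal E^c)^{1/2}$. Together with \eqref{eq:meanPi}, this proves the first assertion.

Finally, let $f(t)=\E\psi(\cN+t\,\E T)$, so that $f(0)=1-\alpha$. Differentiating the Gaussian density gives $|f'|\le|\E T|$ and $|f''|\le2|\E T|^2$. If $\iota=2$, then $\psi$ is even and $f'(0)=0$. The second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In Scheme I, $\sqrt N\rho_s\le Ca^{3s/d}N^{1/2-s/d}\to0$. In Scheme II, $\sqrt N\rho_s\le CN^{1/2-\min(s/d_0,1)+2\kappa}$. We choose $\kappa\le\epsilon/4$ so small that this also tends to zero.

The total source intensity is $(1-a^{-1/2})n_0+O(N/a)+O(N^{3/4})$, and similarly for the target. By the Poisson tail bound, the data run out with probability at most $2\exp(-cN/a)$. We may therefore work with the infinite sequences.

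\emph{The pilot.} Theorem~\ref{thm:nuisance} applies to the pilot in both models, because $\Mreg\subset\cM_d$. By \eqref{eq:Pois}, replacing the batch sums by integrals changes $\tilde\mu$ and $\tilde\Omega$, before its eigenvalues are raised, by $O(N^{-3/8})$ in every $L_q$. By Theorem~\ref{thm:nuisance}(i), replacing $\tilde r$ and $\tilde m$ by their means changes them by $O(N^{-1/8})$ in every $L_q$. The remaining error is deterministic, and is $O(N^{-c})$ by Theorem~\ref{thm:nuisance}(ii). Thus, at each $\theta$ with $|\theta-\theta_0|\le1/B$, both errors are $O(N^{-c})$ outside an event whose probability is smaller than every power of $1/N$. By construction, $A\tilde\Omega A^\top=I_p$ and $|A|^2\le2B$.

\emph{Coverage.} Let $S(\theta)=J^{-1}\sum_{c,l}\zeta_{cl}(\theta)$. In both schemes this is $\sqrt N$ times the average of $\hat\mu(\theta)$ over the $N/n$ replicates. Define $S^*(\theta)$ in the same way from $\mu^*(\theta)$. Then $\Var S^*(\theta_0)=(1-a^{-1/2})^{-1}\Omega$, and Lemma~\ref{lem:replicate} gives
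\[
|\E S(\theta_0)|\le C\sqrt N\rho_s,\qquad\Var S(\theta_0)=\Omega+O(a^{-1/4}).
\]

In Scheme I, $\zeta_{cl}$ depends only on the restrictions to cell $c$ of the batches of replicate $l$. The $\zeta_{cl}$ are therefore independent. The number of evaluation points in a cell is Poisson with mean $O(N/K)$. Conditioning on these points and using Theorem~\ref{thm:nuisance}(i) gives
\[
\|\zeta_{cl}(\theta_0)\|_q\le C_q\sqrt N/K\le C_qK^{-2/5}.
\]
In Scheme II, independence is immediate, and Lemma~\ref{lem:replicate} gives $\|\zeta_{cl}(\theta_0)\|_q\le C_qK^{-1/2}$.

Now condition on a pilot for which $|\tilde\Omega(\theta_0)-\Omega|\le CN^{-c}$. The array $A(\theta_0)\zeta_{cl}(\theta_0)$ has $|\Var(T)-I_p|\le Ca^{-1/4}$, and $W^{2p+3}a^{-1/4}=1/W\to0$. Theorem~\ref{thm:calib}(ii) applies uniformly and yields
\[
\CE\le C(\sqrt N\rho_s)^\iota+CK^{1-J/3}.
\]
In Scheme I, the last term is $O(N^{-2s/d})$, and it suffices to take $a$ with $a^{3\iota s/d}N^{\iota(1/2-s/d)}\le e_N$. In Scheme II, the last term is $O(N^{-1})$, and the stated bound follows.

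\emph{Efficiency.} All statements in this paragraph are uniform over the model and over $|\theta-\theta_0|\le M/\sqrt N$. Lemma~\ref{lem:replicate} gives $S(\theta)=S^*(\theta)+o_p(1)$. By Condition~\ref{con:g}, $S^*(\theta)-S^*(\theta_0)$ has mean $\sqrt N\Gamma(\theta-\theta_0)+o(1)$ and variance $o(1)$. The evaluation batches contain all but $o_p(N)$ of the observations, and the summands of $\bar\Psi$ are centred and bounded. Conditioning on the batch sizes therefore shows that $S^*(\theta_0)=\sqrt N\bar\Psi+o_p(1)$. The pilot bounds and Condition~\ref{con:g} give $\tilde\Gamma(\theta)=\Gamma+o_p(1)$ and $\tilde\Omega(\theta)=\Omega+o_p(1)$. Hence $T(\theta)=T^\circ(\theta)+o_p(1)$. The oracle statistic is asymptotically normal with identity covariance and bounded mean, and the boundary of $\cA$ is a null set. Theorem~\ref{thm:calib}(i) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

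All covariates below lie on the face $[0,1]^{d_0}\times\{0\}^{d-d_0}$, and all functions are constant in the remaining coordinates. In every pair that we construct, the target marginal of $Y$ is exactly $G$. So $\mu$, $\theta_0$ and $\Gamma$ never change.

When $P=Q$ and $Y\sim G$ is independent of $X$, the oracle statistic $T^\circ(\theta_0)$ equals
\[
T_G=n_0^{-1/2}\sum_{\rm source}g_*(Y_i).
\]
Here $g_*$ is a fixed linear transform of $g(\cdot,\theta_0)$, with mean zero and covariance $I_p$ under $G$. Choose a function $e$ with $|e|\le1$, $\int e\,dG=0$ and $b_e:=\int g_*e\,dG\ne0$. A multiple of a coordinate of $g_*$ will do. If $G$ is supported on a compact interval, $e$ can be taken smooth, by approximation in $L_2(G)$.

Let $\varphi$ be the conditional probability, given the data, that $\theta_0\in\cC_N$. Let $\varphi_G$ be the indicator of $\{T_G\in\cA\}$, and put $\Delta=\varphi-\varphi_G$. Let $\Upsilon(w)$ be the mean of $\varphi_G$ when the source responses are independent with density $1-we$ relative to $G$.

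\begin{lem}\label{lem:curv}
There is a constant $c_\iota\ne0$ such that $n_0^{-\iota/2}\Upsilon^{(\iota)}(w_N)\to c_\iota$ whenever $\sqrt Nw_N\to0$.
\end{lem}

\begin{proof}
The scores $\ell_i=-e(Y_i)/\{1-we(Y_i)\}$ are bounded and centred, and
\[
\Upsilon'(w)=\E\Big(\varphi_G\sum_i\ell_i\Big),\qquad
\Upsilon''(w)=\E\Big[\varphi_G\Big\{\Big(\sum_i\ell_i\Big)^2-\sum_i\ell_i^2\Big\}\Big].
\]
The vector $(T_G,n_0^{-1/2}\sum_i\ell_i)$ has bounded fourth moments. It converges in law to a centred Gaussian vector with cross-covariance $-b_e$. The limits are thus
\[
c_1=-\E\{b_e\,\cN\,1(\cN\in\cA)\},\qquad c_2=\E\big[\{(b_e^\top\cN)^2-|b_e|^2\}\,1(\cN\in\cA)\big].
\]
The first is nonzero for a half-line, and the second is negative for a centred ball.
\end{proof}

\subsection*{Part (i)}

Fix $\lambda\ge1$ and let $1/h=\lfloor(N/\lambda)^{1/d_0}\rfloor$, so that $Nh^{d_0}\to\lambda$. Let $0<u_N\le h^{\beta_1}$ and $0<v_N\le h^{\beta_2}$ satisfy $\sqrt Nu_Nv_N\to0$. We show that
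\begin{equation}\label{eq:claim}
\liminf_N\frac{\CE}{(\sqrt Nu_Nv_N)^\iota}\ge c_0,\quad\text{where $c_0>0$ does not depend on $\lambda$.}
\end{equation}
This suffices. If $s>d_0/2$, take $u_N=h^{\beta_1}$ and $v_N=h^{\beta_2}$. Then $\sqrt Nu_Nv_N\sim\lambda^{s/d_0}N^{1/2-s/d_0}$, and $\lambda$ is arbitrary. If $s\le d_0/2$, take $u_N=h^{\beta_1}$ and $v_N=1/(u_N\sqrt N\log N)$.

\emph{Step 1: the perturbations.} Let $\phi$ be smooth and compactly supported in $(0,1)^{d_0}$, with $|\phi|\le1$, $\int\phi=0$ and $c_\phi:=\int\phi^2>0$. Divide the face into cubes $c$ of side $h$, and let $\phi_c$ be $\phi$ rescaled to $c$. For signs $\sigma_c=\pm1$, put $\Phi_\sigma=\sum_c\sigma_c\phi_c$. For $|u|\le u_N$ and $|v|\le v_N$, let $P_X$ be uniform on the face, and let
\[
r_0(x)=1+u\Phi_\sigma(x),\qquad \frac{dP_{Y|X=x}}{dG}(y)=1+\{v\Phi_\sigma(x)-c_\phi uv\}e(y).
\]
Since $\int(1+u\Phi_\sigma)(v\Phi_\sigma-c_\phi uv)\,dx=0$, the target marginal of $Y$ is $G$. The source marginal has density $1-c_\phi uv\,e\le2$ relative to $G$. The H\"older norms of the nuisance functions are at most $CB_0$, and $\Omega$ differs from its unperturbed value by $o(1)$. By Condition~\ref{con:lower}, all these pairs belong to the model for large $N$.

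Under these pairs, $\sqrt N\{\bar\Psi-n_0^{-1}\sum_ig(Y_i,\theta_0)\}$ has mean $O(\sqrt Nu_Nv_N)$ and variance $o(1)$. Hence $T^\circ(\theta_0)-T_G=o_p(1)$. By efficiency and the asymptotic normality of $T_G$,
\begin{equation}\label{eq:eta}
\eta_N^2:=\sup_{\sigma,\,|u|\le u_N,\,|v|\le v_N}\E\Delta^2\to0 .
\end{equation}

\emph{Step 2: the mixture likelihood.} Let $\E_{u,v}$ denote expectation when the signs are independent and uniform. Each observation falls in each cube with probability $h^{d_0}$, whatever $u$, $v$ and $\sigma$ are. Given these memberships, the data in different cubes are independent. Those in cube $c$ have density
\[
L_c(u,v)=\frac12\sum_{\sigma=\pm1}\ \prod_{\text{target in }c}\{1+\sigma u\phi_c(X_i)\}\prod_{\text{source in }c}\big[1+\{\sigma v\phi_c(X_i)-c_\phi uv\}e(Y_i)\big]
\]
relative to their law at $u=v=0$. Put $\ell_c^{ij}=\partial_u^i\partial_v^jL_c/L_c$. For $i+j\ge1$, these variables are conditionally centred, and are conditionally independent across cubes.

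The rest of the argument treats the two variables in the same way, so we may assume $v_N\le u_N$. Let $N_c$ be the number of observations in $c$. For large $N$ and $|u|,|v|\le u_N$, we have $L_c\ge2^{-N_c}$, and the derivatives of $L_c$ of order at most four are bounded by $C^{N_c}$. Also $L_c(-u,-v)=L_c(u,v)$, so the derivatives of odd order vanish at the origin. Therefore
\[
|\ell_c^{02}|\le C^{N_c},\qquad|\ell_c^{01}|+|\ell_c^{10}|+|\ell_c^{12}|\le u_NC^{N_c}.
\]
There are $O(N)$ cubes, and $\E C^{2N_c+2N_{c'}}\le\exp(2C^2Nh^{d_0})\le C_\lambda$ for $c\ne c'$. Conditional orthogonality now gives the following bounds under $\E_{u,v}$:
\begin{equation}\label{eq:L2}
\begin{gathered}
\Big\|\sum_c\ell_c^{01}\Big\|_2+\Big\|\sum_c\ell_c^{12}\Big\|_2\le C_\lambda\sqrt Nu_N,\\
\Big\|\sum_{c\ne c'}\ell_c^{01}\ell_{c'}^{01}\Big\|_2\le C_\lambda Nu_N^2,\qquad
\Big\|\sum_{c\ne c'}\ell_c^{02}\ell_{c'}^{10}\Big\|_2\le C_\lambda Nu_N .
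\end{gathered}
\end{equation}

\emph{Step 3: finite differences.} Write
\[
F(u,v):=\E_{u,v}\varphi=\Upsilon(c_\phi uv)+R(u,v),\qquad R(u,v)=\E_{u,v}\Delta .
\]
For $|u|\le u_N$ and $|v|\le v_N$ we have $|F(u,v)-(1-\alpha)|\le\CE$.

Suppose $\iota=1$. By \eqref{eq:eta} and \eqref{eq:L2}, $|\partial_vR|=|\E_{u,v}(\Delta\sum_c\ell_c^{01})|\le C_\lambda\eta_N\sqrt Nu_N$. Lemma~\ref{lem:curv} then gives
\[
2\,\CE\ge|F(u_N,v_N)-F(u_N,0)|=\{|c_1|c_\phi+o(1)\}\sqrt{n_0}\,u_Nv_N ,
\]
which proves \eqref{eq:claim}.

Suppose $\iota=2$. We have $\partial_v^2R=R_1+R_2$, where
\[
R_1=\E_{u,v}\Big(\Delta\sum_c\ell_c^{02}\Big),\qquad R_2=\E_{u,v}\Big(\Delta\sum_{c\ne c'}\ell_c^{01}\ell_{c'}^{01}\Big).
\]
By \eqref{eq:eta} and \eqref{eq:L2}, $|R_2|\le C_\lambda\eta_NNu_N^2$ and
\[
|\partial_uR_1|=\Big|\E_{u,v}\Big\{\Delta\Big(\sum_c\ell_c^{12}+\sum_{c\ne c'}\ell_c^{02}\ell_{c'}^{10}\Big)\Big\}\Big|\le C_\lambda\eta_NNu_N .
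\]
Hence $|\partial_v^2R(u_N,v)-\partial_v^2R(0,v)|\le C_\lambda\eta_NNu_N^2$. For a function $f$ of $(u,v)$, define
\begin{align*}
\mathbb Df&=\{f(u_N,v_N)+f(u_N,-v_N)-2f(u_N,0)\}-\{f(0,v_N)+f(0,-v_N)-2f(0,0)\}\\
&=\int_{-v_N}^{v_N}(v_N-|v|)\{\partial_v^2f(u_N,v)-\partial_v^2f(0,v)\}\,dv .
\end{align*}
We have shown that $\mathbb DR=o(Nu_N^2v_N^2)$. Lemma~\ref{lem:curv} then gives
\[
8\,\CE\ge|\mathbb DF|=\{|c_2|c_\phi^2+o(1)\}\,n_0u_N^2v_N^2 ,
\]
which again proves \eqref{eq:claim}.\qed

\subsection*{Part (ii)}

Let $U_0$ and $U_1$ be the uniform laws on the parts of the face where $x_1\le1/3$ and $x_1\ge2/3$. Fix $\epsilon>0$ and put $\delta=N^{-1-\epsilon}$. Define $Q_X=(1-\delta)U_0+\delta U_1$ and
\[
P_{t,w}=(1-t)\,U_0\times(1-we)G+U_1\times(t+\delta e/2)G .
\]
For $z\in[1,2]$, take $t=z\delta$ and $w=w_1/z$, where $w_1=\delta/\{2(1-\delta)\}$. Then $P_{t,w}$ is a probability measure. The target marginal of $Y$ has density
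\[
(1-\delta)(1-we)+\delta\{1+e/(2z)\}=1
\]
relative to $G$. Both nuisance functions are bounded and constant on each of two separated sets. They therefore have extensions with H\"older norms at most $CB_0$, nonnegative in the case of $r_0$. As in Step 1 above, these pairs belong to $\cM_{d_0}$ for large $N$.

Consider the polynomial $F(t,w)=\int\varphi\,dP_{t,w}^{n_0}\,dQ_X^{n_1}$ for complex $t$ and $w$ with $|t|\le1/N$ and $|w|\le N^{-1/2}$. Since $\int|1-we|^2dG\le1+|w|^2$, the complex measure $P_{t,w}$ has total variation norm at most $1+C/N$. So $|F|\le C$ on this polydisc, and Cauchy's estimates give
\[
F(t,w)=\sum_{j,l\ge0}c_{jl}(Nt)^j(\sqrt Nw)^l,\qquad|c_{jl}|\le C .
\]

We claim that $|c_{0\iota}|$ is bounded away from zero. Let $F_0(w)$ be the integral of $\varphi$ when the source law is $U_0\times(1-we)G$ and the target covariate law is $U_0$. Replacing the factors one at a time gives $|F(0,w)-F_0(w)|\le CN\delta$ for complex $|w|\le N^{-1/2}$. By Cauchy's estimates,
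\[
\iota!\,c_{0\iota}=N^{-\iota/2}F_0^{(\iota)}(0)+o(1).
\]
Efficiency at the pair $P=Q=U_0\times G$ gives $\E\Delta^2\to0$ there. The score formulas in the proof of Lemma~\ref{lem:curv} also hold with $\varphi$ in place of $\varphi_G$. By the Cauchy--Schwarz inequality, $F_0^{(\iota)}(0)=\Upsilon^{(\iota)}(0)+o(N^{\iota/2})$. Lemma~\ref{lem:curv} proves the claim.

Put $x_N=N\delta=N^{-\epsilon}$ and $y_N=\sqrt Nw_1\asymp N^{-1/2-\epsilon}$, so that $y_N\le x_N$. The coverage probability of the pair indexed by $z$ is
\[
F(z\delta,w_1/z)=\sum_{j,l\ge0}c_{jl}\,x_N^jy_N^l\,z^{j-l}.
\]
Fix an integer $M\ge\iota$ with $x_N^{M+1}=o(y_N^\iota)$. Discarding the terms with $j+l>M$ changes the sum by $o(y_N^\iota)$, uniformly over $z\in[1,2]$. What remains is a linear combination of $z^{-M},\dots,z^M$, in which $z^{-\iota}$ has coefficient $\{c_{0\iota}+o(1)\}y_N^\iota$. Subtracting $1-\alpha$ does not change this coefficient. On this fixed finite-dimensional space, each coefficient is bounded by a constant times the supremum norm on $[1,2]$. Therefore
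\[
\CE\ge\sup_{z\in[1,2]}|F(z\delta,w_1/z)-(1-\alpha)|\ge c\,y_N^\iota\ge cN^{-\iota(1/2+\epsilon)}
\]
for large $N$. As $\epsilon$ is arbitrary, part (ii) follows.\qed

\end{document}
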